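# On InstaHide, Dictionary Learning, and a Fourth-Power Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

InstaHide protects $n$ private images of $d$ pixels by releasing sums of $k$ of them with randomly flipped signs. Chen, Li, Song and Zhuo asked whether it has any provable security, and gave an attack on Gaussian images that needs $d\gtrsim k^4$. We show that this fourth power is a barrier for low-degree polynomials, and we determine the cost of crossing it.

Let $d=k^\gamma$ with $\gamma<4$, and let $k$ grow slowly with $n$. We give a polynomial-time attack that uses $n^{1+4/\gamma+\varepsilon}$ synthetic images. We prove that low-degree polynomials given $n^{1+4/\gamma-\varepsilon}$ synthetic images cannot approximate even one private image. For $\gamma>2$, an unbounded attacker needs only $n^{1+o(1)}$. Without sign flips the same theorems hold with $4$ and $2$ replaced by $2$ and $1$. This gives matching bounds for learning a highly overcomplete Gaussian dictionary at sparsity beyond $\sqrt d$.

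## 1 Introduction

InstaHide [HSLA20] lets the owner of $n$ private images publish training data in their place. Each of the $m$ published *synthetic images* is made in two steps:

1. Mix $k$ randomly chosen images.
2. Give each of the $d$ pixels an independent random sign.

Chen, Li, Song and Zhuo [CLSZ21] proposed Gaussian images as a test case, and observed that the attacker faces a multi-task form of phase retrieval. They asked for a lower bound on the attacker's resources, under an average-case assumption or in a restricted model of computation. Their own main result was an attack, and they left open a *fine-grained* form of security that improves with $k$.**Known Attacks and the Number of Pixels.** Later work reduced the number of synthetic images needed [HST+20, CSTZ22]. All of these attacks, like the practical one of [CDG+21], start by finding out which pairs of synthetic images share a private image. The squared pixels of such a pair have correlation $1/k^2$, so this step needs $d\gtrsim k^4$. Already $8^4$ exceeds the $3072$ coordinates of a CIFAR-10 image. These works leave open whether $k^4$ is a limit of one method or of all efficient methods.

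**Our Results.** We answer this question for low-degree polynomials, a standard proxy for efficient noise-tolerant algorithms [SW22]. We work in the Gaussian model of [CLSZ21] with all images private, and no noise is added to the output.

**Theorem 1.1** (Informal, see Theorems 4.1, 5.1 and 6.1). *Let $d=k^\gamma$, where $k$ is larger than any power of $\log n$ and smaller than any power of $n$.*

1. *If $\gamma<4$ and $m\le n^{1+4/\gamma-\varepsilon}$, then no suitably normalized polynomial of degree $k^{o(1)}$ outputs a vector whose correlation with the centered squared pixels of some private image exceeds $d^{-1/4+o(1)}$.*
2. *If $m\ge n^{1+4/\gamma+\varepsilon}$, then a polynomial-time algorithm recovers the pixel magnitudes of $\Omega(n)$ private images to any fixed accuracy.*
3. *If $\gamma>2$, then $m=n^{1+o(1)}$ suffices for an unbounded attacker to recover the magnitudes of all private images to any fixed accuracy.*

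*Without sign flips, replace $4$ by $2$ in the conditions on $\gamma$ and $m$, and replace $\gamma>2$ by $\gamma>1$.*

The resulting exponents $\log m/\log n$ for efficient attacks are as follows.

| | $\gamma<2$ | $2<\gamma<4$ | $\gamma>4$ |
|---|---|---|---|
| Mixing only | $1+2/\gamma$ | $\le 1$ | $\le1$ |
| Mixing and sign flips | $1+4/\gamma$ | $1+4/\gamma$ | $\le 1$ |

**Some Interpretations.** As $\gamma$ falls below $4$, the exponent jumps from $1$ to $2$, and it then grows like $\log k$. Sign flips square the number of pixels that a given $k$ protects. For example, take $d=k^3$. Plain mixing is broken efficiently with about $n$ samples, and about $n$ samples also determine the images under InstaHide. A low-degree attack on InstaHide needs about $n^{7/3}$.

The result has three limits.

- The lower bound is unconditional but holds in a restricted model. That model has known exceptions [BHJK25], notably lattice algorithms that read polynomially many bits of each number [ZSWB22].
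- The theorem is asymptotic and certifies no deployed parameters.
- The security we find is weaker than the bound $n^{ck}$ suggested in [CLSZ21]. In our regime, part 2 shows that this bound is false.

### 1.1 Connections to Dictionary Learning

Without sign flips, the attacker is learning a dictionary of $n$ Gaussian atoms in $\mathbb R^d$ from $k$-sparse sums. Algorithms based on pairwise correlations stop at $k\approx\sqrt d$ [AGM14, AGMM15]. Tensor methods go further, at a larger cost in samples [BKS15, MSS16]. For $d=n^{o(1)}$, our bounds identify this cost as $n^{1+2\log k/\log d+o(1)}$.

Two features make a lower bound difficult. The model has no additive noise, which most low-degree arguments rely on. Also, with this many samples the attacker knows the low-order moments of the dataset almost exactly. A sharp bound must show that those moments do not help, which is a statement about overcomplete tensor decomposition. We handle both issues in one argument.

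## 2 Technical Preliminaries

**Miscellaneous Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_{L^2}=(\mathbb E\|f\|_F^2)^{1/2}$. The set $\mathbb N$ contains $0$. For $\rho\in\mathbb N^d$, let $|\rho|=\sum_j\rho_j$. Let $H_\rho(x)=\prod_j \mathrm{He}_{\rho_j}(x_j)$ be the corresponding product of monic Hermite polynomials. "With high probability" means with probability $1-o(1)$.

### 2.1 The Generative Model

**Definition 2.1** (Synthetic images). Let $x_1,\dots,x_n\sim\mathcal N(0,\mathsf{Id}_d)$, and let $T_1,\dots,T_m$ be uniform $k$-subsets of $[n]$, all independent. Put
$$z_i=k^{-1/2}\sum_{s\in T_i}x_s .$$
The attacker sees *samples* $y_1,\dots,y_m$ in one of two models, indexed by $\ell$.

- $\ell=1$ (mixing only): $y_i=z_i$. Let $\psi(z)=z$.
- $\ell=2$ (InstaHide): $y_i$ is $z_i$ with independent uniform signs on its entries. Let $\psi(z)=(z^2-1)/\sqrt2$.

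Applying $\psi$ entrywise, set $u_s=\psi(x_s)$ and $v_i=\psi(y_i)=\psi(z_i)$.

These vectors have independent entries of mean $0$ and variance $1$. Given the sets $T_i$,
$$\mathbb E[v_i\mid x_s]=k^{-\ell/2}u_s\quad(s\in T_i),\qquad \mathbb E[v_{ij}v_{i'j}]=\big(|T_i\cap T_{i'}|/k\big)^\ell. \tag{1}$$

> **Problem 1** (Approximate image recovery). Given $y_1,\dots,y_m$ and $\eta>0$, output a vector within distance $\eta\sqrt d$ of $u_s$ or $-u_s$, for some $s$.

**Remark 2.2.** For $\ell=2$, the vector $u_s$ encodes the magnitudes $|x_s|$, which are what [CLSZ21] seek. The overall sign can be fixed because every entry of $u_s$ is at least $-1/\sqrt2$.

The *standard regime* is $n\to\infty$ with $k=n^{o(1)}$, $k=(\log n)^{\omega(1)}$ and $d=k^{\gamma+o(1)}$, for a constant $\gamma>0$.

### 2.2 Low-Degree Attackers

A *degree-$D$ attacker* is a scalar-, vector- or tensor-valued polynomial of degree at most $D$ in the entries of the samples. Its coefficients may be random, independently of the data.

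The private images have no labels. We therefore measure success against
$$\mathbf M_q=\sum_{s=1}^n u_s^{\otimes q}.$$
Suppose $q$ is even and $|\langle\hat u,u_s\rangle|\ge c\sqrt d\,\|\hat u\|$ for a single $s$. Then $P=\hat u^{\otimes q}$ satisfies $\langle P,\mathbf M_q\rangle\ge(c\sqrt d)^q\|P\|_F$. We will show that low-degree attackers achieve only about $d^{1/4}$ in place of $\sqrt d$.

### 2.3 Gaussian and Matrix Tools

For jointly Gaussian centered variables, the *Wick product* ${:}g_1\cdots g_r{:}$ is the projection of $g_1\cdots g_r$ onto the $r$-th Wiener chaos. It is multilinear, and ${:}x^\rho{:}=H_\rho(x)$ for standard Gaussian $x$. We call its factors *legs*. The following facts are in [Jan97, Chapters 3 and 5].

- **Diagram formula.** A product of Wick products is a sum over partial matchings of the legs in which no pair lies inside one Wick product. Each term is the product of the covariances of the pairs, times the Wick product of the unmatched legs. The expectation is the sum over the perfect matchings.
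- **Hypercontractivity.** A vector-valued Gaussian polynomial $G$ of degree $r$ satisfies $(\mathbb E\|G\|^p)^{1/p}\le p^{r/2}\|G\|_{L^2}$ for $p\ge2$.

We also use two inequalities from [Tro16] for independent matrices $Y_i$ with dimensions at most $N$. If they are positive semidefinite, then
$$\mathbb E\Big\|\sum Y_i\Big\|\le2\Big\|\sum\mathbb EY_i\Big\|+O(\log N)\,\mathbb E\max_i\|Y_i\|. \tag{2}$$
If they are centered, then
$$\mathbb E\Big\|\sum Y_i\Big\|^2\le O(\log^2N)\Big(\Big\|\sum\mathbb EY_iY_i^\top\Big\|+\Big\|\sum\mathbb EY_i^\top Y_i\Big\|+\mathbb E\max_i\|Y_i\|^2\Big). \tag{3}$$

## 3 Proof Overview

**Two Sources of Noise.** An attacker's polynomial is built from statistics such as $\sum_iH_\rho(z_i)$. This statistic fluctuates for two reasons. The choice of the sets $T_i$ contributes variance about $m$. The choice of the dataset contributes about $m^2k^{2-|\rho|}/n$, through the moment $\sum_sH_\rho(x_s)$. If $m=nk^R$, the two balance near $|\rho|=R$. We call $\rho$ *heavy* above this degree and *light* otherwise.

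**Test Functions.** We test the attacker's polynomial against functions of the hidden variables. These use an actual sample for each heavy $\rho$ and a moment of the dataset for each light $\rho$. The tests give a linear system for the attacker's coefficients. Once the disconnected diagrams are absorbed into the coefficients, the system is diagonally dominant in a weighted $\ell_1$ norm. This step replaces the use of additive noise.

**Where the Exponents Come From.** In the final sum, each leg costs $1/k$ and each pixel gains $d$. A pixel outside the target is useful only if it occurs in two samples, so it carries at least $2\ell$ legs. The sum therefore converges when $d\ll k^{2\ell}$. A light $\rho$ contributes about $d^{|\rho|/(2\ell)}/n$, so we may take $d^{R/(2\ell)}\approx n$. This gives $m=nk^R\approx n^{1+2\ell/\gamma}$.

**The Matching Attack.** The attack estimates the moment tensor of order $2r+1$, where $d^r$ slightly exceeds $n$. Interactions between different images bias this estimate by more than the size of one component. The bias has Frobenius norm only $n^{o(1)}$, however, so it can spoil only $n^{o(1)}$ steps of a deflation procedure.

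### 3.1 Other Attacks and Lower Bounds

**Attacks on InstaHide.** The attack of [CLSZ21] recovers $k+2$ images exactly from about $n^{k-2/(k+1)}$ samples. For $k=2$, [HST+20] show that $O(n\log n)$ samples suffice. The algorithm of [CSTZ22] recovers the sets $T_i$ from $\widetilde O(nk)$ samples once their intersections are known. Lattice attacks on related hidden sums appear in [YJBL26], and statistical bounds on inverting an encoding appear in [HLM26].

**Low-Degree Estimation.** The framework, and the cancellation of disconnected terms, are due to Schramm and Wein [SW22]. The idea of testing against functions of the hidden variables and solving a linear system comes from [Wei23, SW25]. The closest results are Wein's lower bound for decomposing a random overcomplete tensor with one larger component [Wei23], and the lower bound for noisy clustering in [EGV24]. Our additions are the mixed test functions and the dominance argument.

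**Tensor Decomposition.** Grouping modes into blocks follows [BCMV14]. Rounding by a rare Gaussian contraction follows [MSS16, SS17], and [SS17] also treat errors bounded in Frobenius norm. What we add is the sharp sample bound for phaseless data.

## 4 Security Against Low-Degree Attackers

**Theorem 4.1** (Main). *Let $D\ge1$ and $R\ge0$ be integers, and put $\Delta=16D^{11}d^{1/(2\ell)}$. Suppose*
$$\Delta\le k,\qquad 10^6k^5\Delta^R\le n,\qquad m\le nk^R .$$
*Then for every $q\ge1$, every degree-$D$ attacker $P$ with values in $(\mathbb R^d)^{\otimes q}$ satisfies*
$$\mathbb E\langle P,\mathbf M_q\rangle\le2n\,\big(4q^3d^{1/4}\big)^q\,\|P\|_{L^2}.$$

**Corollary 4.2.** *In the standard regime, let $\gamma<2\ell$ and $m\le n^{1+2\ell/\gamma-\varepsilon}$. Put $q=2\lceil\log_2n\rceil$. Let $\hat u\in\mathbb R^d$ be an attacker of degree $k^{o(1)}$, scaled so that $\mathbb E\|\hat u\|^{2q}\le d^q$. Then for large $n$, with probability at least $1-2/n$,*
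$$\max_s|\langle\hat u,u_s\rangle|\le8q^3d^{3/4}=d^{3/4+o(1)}.$$
*In particular, $\hat u$ does not solve Problem 1 for any fixed $\eta<1$.*

**Remark 4.3.**

- Theorem 4.1 is not restricted to the standard regime. If $k$ is a small power of $n$ and $\gamma<2\ell$, then $D$ may be a power of $n$.
- Suppose independent public images are added before the signs are flipped, and the attacker is told their contribution. Its polynomial is still a polynomial in the $z_i$, so the bound for $\ell=1$ applies. The proof allows either choice of $\psi$ in the target.

The theorem follows from an entrywise bound.

**Proposition 4.4.** *Assume the hypotheses of Theorem 4.1. Let $\rho^*\in(\ell\mathbb N)^d$ have support $Q$, and let $F=\sum_sH_{\rho^*}(x_s)$. Every scalar degree-$D$ attacker $p$ satisfies*
$$|\mathbb E[Fp]|\le2n\,d^{-|Q|/4}\,\|p\|_{L^2}.$$

We may assume that $\rho^*\neq0$, that $m=nk^R$, and that the coefficients of $p$ are deterministic. For $\ell=2$ we average $p$ over the random signs. This preserves $\mathbb E[Fp]$, does not increase the norm, and makes $p$ even in every $z_{ij}$. So in both models
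$$p=\sum_{\mathbf b}p_{\mathbf b}H_{\mathbf b},\qquad H_{\mathbf b}=\prod_{i=1}^mH_{b_i}(z_i),$$
where $b_i\in(\ell\mathbb N)^d$ and $\sum_i|b_i|\le D$. Write $V(\mathbf b)=\{i:b_i\ne0\}$.

We use the parameters
$$\mu=k^2/n,\quad L=4D^3,\quad \Lambda=1000D^{2R+4},\quad\theta=\Lambda\mu,\quad\Delta_0=16D^7d^{1/(2\ell)}.$$
The hypotheses give
$$L\le\Delta_0\le k,\qquad \theta^2n\Delta_0^R=10^6D^8k^4\Delta^R/n\le1,\qquad\theta\le1/\Lambda. \tag{4}$$

### 4.1 Patterns and Test Functions

**Definition 4.5** (Patterns). A *row* is a nonzero $\rho\in(\ell\mathbb N)^d$. It is *light* if $|\rho|\le R$ and *heavy* otherwise. A *pattern* $\alpha$ is a nonempty multiset of rows $\rho_1,\dots,\rho_\nu$ with total degree $|\alpha|=\sum_a|\rho_a|\le D$. Its *weight* is
$$\omega(\alpha)=\theta^{\nu}(L/k)^{|\alpha|/2}.$$
Its *pixel degrees* are the entries of $\sum_a\rho_a$. It is *admissible* if every pixel in $Q$ has degree at least $\ell$, and every other pixel has degree $0$ or at least $2\ell$.

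The pattern of $\mathbf b$ is the multiset of its nonzero $b_i$. A row $\rho$ has $\rho_j$ legs at pixel $j$. Let $\mathrm{Aut}(\alpha)$ be the group of permutations of the legs generated by exchanging equal rows and by permuting legs of one row at one pixel.

Let $\iota$ be an injection from the heavy rows of $\alpha$ into $[m]$. We say that row $a$ *sits at* sample $\iota(a)$. Taking the Wick product conditionally on the sets $T_i$, define
$$G_\iota={:}\prod_{a\text{ heavy}}z_{\iota(a)}^{\rho_a}\prod_{a\text{ light}}\Big(k^{|\rho_a|/2-1}\sum_sx_s^{\rho_a}\Big){:}\,,\qquad
\phi_\alpha=\frac1{|\mathrm{Aut}(\alpha)|}\sum_\iota\ \prod_{i\in\operatorname{im}\iota}(\mathsf{Id}-\mathbb E_i)\,G_\iota .$$
Here $\mathbb E_i$ averages over $T_i$ alone.

**Lemma 4.6** (Test functions are small). *For any signs $\sigma_\alpha$,*
$$\Big\|\sum_{\alpha\text{ admissible}}\sigma_\alpha\,\omega(\alpha)\phi_\alpha\Big\|_{L^2}\le d^{-|Q|/4}.$$

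*Proof.* Suppose $\alpha$ has degree $g$, with $h$ heavy and $t$ light rows. By the diagram formula, $\mathbb EG_\iota^2$ is a sum over at most $g!$ matchings between two copies of $\alpha$. All covariances lie in $[0,1]$.

Fix a matching, and sum over the image indices $s$ of the $2t$ light rows. Two light rows joined by a pair must have the same index. So a connected group of two or more light rows contributes at most $n$. Any other light row has a leg paired with a heavy row, and contributes at most $\sum_s\mathbb 1[s\in T_i]/\sqrt k\le\sqrt n$. The total is at most $n^t$.

Terms of $\phi_\alpha$ with different sets $\operatorname{im}\iota$ are orthogonal. Hence
$$\|\phi_\alpha\|_{L^2}^2\le\binom mh(h!)^2\,g!\,n^t\prod_{\text{light}}k^{|\rho_a|}\le D^{2g}m^h\prod_{\text{light}}nk^{|\rho_a|}.$$

Patterns with different pixel degrees give orthogonal test functions. An admissible pattern of degree $g$ uses at most $g/(2\ell)-|Q|/2$ pixels outside $Q$. So there are at most $2^gd^{g/(2\ell)-|Q|/2}$ choices of pixel degrees, and at most $D^g$ patterns for each choice.

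Apply the triangle inequality within each choice, and note that $2D^4Ld^{1/(2\ell)}=\Delta_0/2$. The squared norm in the lemma is then at most
$$d^{-|Q|/2}\sum_{g\ge1}2^{-g}\max_{|\alpha|=g}\ \prod_{\text{heavy}}\theta^2m(\Delta_0/k)^{|\rho_a|}\prod_{\text{light}}\theta^2n\Delta_0^{|\rho_a|}.$$
Every factor in the two products is at most $\theta^2n\Delta_0^R\le1$. ∎

### 4.2 Removing Disconnected Diagrams

We now expand $\mathbb E[\phi_\alpha H_{\mathbf b}]$. Terms with $\operatorname{im}\iota\not\subseteq V(\mathbf b)$ vanish, because $\mathbb E_i(\mathsf{Id}-\mathbb E_i)=0$. In the other terms, we realize each $\mathbb E_i$ by replacing $T_i$ in $G_\iota$ with an independent copy $T_i'$. We then call the row at $i$ a *ghost*.

Given the sets, each $H_{b_i}(z_i)$ is a Wick product. So $|\mathrm{Aut}(\alpha)|\cdot\mathbb E[\phi_\alpha H_{\mathbf b}]$ is a sum over *diagrams*. A diagram consists of:

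- an injection $\iota$ into $V(\mathbf b)$;
- a choice of ghosts, each of which contributes a factor $-1$;
- a perfect matching of the legs of $\alpha$ and $\mathbf b$. Paired legs have the same pixel. No pair lies within $\alpha$ or within one sample.

Form a graph on the rows of $\alpha$ and the samples in $V(\mathbf b)$. Join two vertices if they carry paired legs, and join each heavy row to the sample where it sits. We call the components *clusters*. Different clusters involve independent sets, so the value of a diagram is the product of the values of its clusters.

Call a diagram *rooted* if every cluster contains a row of $\alpha$. Let $C(\alpha,\beta)$ be the sum of the values of the rooted diagrams, divided by $|\mathrm{Aut}(\alpha)|$. This depends only on the pattern $\beta$ of $\mathbf b$. Define $C(F,\beta)$ in the same way, treating $F$ as one light row without the factor $k^{|\rho^*|/2-1}$.

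**Lemma 4.7.** *There are numbers $B_\beta$, depending only on $p$, such that for every admissible $\alpha$,*
$$\mathbb E[\phi_\alpha p]=\sum_{\beta\text{ admissible}}C(\alpha,\beta)B_\beta,\qquad\mathbb E[Fp]=\sum_{\beta\text{ admissible}}C(F,\beta)B_\beta .$$

*Proof.* In a diagram, let $U$ be the set of samples whose cluster contains a row of $\alpha$. The diagram splits into a rooted diagram on $U$ and an arbitrary permitted matching on $V(\mathbf b)\setminus U$. The values of the latter sum to $\mathbb E\prod_{i\notin U}H_{b_i}(z_i)$. Both identities therefore hold, with $\beta$ ranging over all patterns, if we set
$$B_\beta=\sum_{\mathbf b}p_{\mathbf b}\sum_{\substack{U\subseteq V(\mathbf b)\\ \mathbf b|_U\text{ has pattern }\beta}}\mathbb E\prod_{i\notin U}H_{b_i}(z_i).$$

It remains to see that only admissible $\beta$ contribute. If a diagram exists, each pixel degree of $\beta$ is at least that of $\alpha$ (or of $\rho^*$). Any further pixel must occur in two different samples, so it has degree at least $2\ell$. ∎

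### 4.3 The Value of a Cluster

**Lemma 4.8** (Intersections of random sets). *Let $S_1,\dots,S_N$ be independent uniform $k$-subsets of $[n]$. Consider a hypergraph on $[N]$ with $c$ components and $r\le D$ edges $A_1,\dots,A_r$. The edges have size at least $2$ and may repeat. Then*
$$\mathbb E\prod_{a=1}^r\Big|\bigcap_{i\in A_a}S_i\Big|\le D^r\mu^{N-c}.$$

*Proof.* The product counts tuples $(s_1,\dots,s_r)$ with $s_a\in S_i$ for all $i\in A_a$. Partition the edges into classes with equal $s_a$. There are at most $D^r$ partitions.

A set $S_i$ contains $j$ given elements with probability at most $(k/n)^j$. So a class whose edges cover $w\ge2$ vertices contributes at most $n(k/n)^w\le\mu^{w-1}$. Merging the vertices covered by each class leaves at most $c$ components, so $\sum(w-1)\ge N-c$. ∎

Call a pair *idle* if it joins a heavy row that is not a ghost to the sample where that row sits. Call a pair *active* if it is not idle and involves no light row.

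**Lemma 4.9.** *A cluster with $\nu$ samples, $t$ light rows and $e$ active pairs has absolute value at most $k^{-e}D^{e+t}\mu^{\nu-1}$.*

*Proof.* An idle pair has covariance $1$. An active pair has covariance $|S\cap S'|/k$, for two different sets among the $T_i$ and $T_i'$. Each leg of a light row has covariance $\mathbb 1[s\in T_i]/\sqrt k$ with its partner. After normalizing and summing over $s$, the light row contributes
$$\frac1k\Big|\bigcap_iT_i\Big|,$$
where $i$ ranges over the samples paired with it. This equals $1$ if there is only one such sample.

Suppose there are $g$ ghosts. The cluster then involves $\nu+g$ independent sets. The hypergraph formed by the active pairs and light rows becomes connected when each $T_i'$ is identified with $T_i$. It therefore has at most $g+1$ components. Since $e+t\le D$, Lemma 4.8 gives the bound. ∎

**Corollary 4.10.** *For every $\beta$, we have $|C(F,\beta)|\le n\,\omega(\beta)$.*

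*Proof.* Let $\beta$ have $\nu$ rows. A rooted diagram for $F$ is a single cluster with $t=1$ and $|\beta|=|\rho^*|+2e$. There are at most $D^{|\rho^*|+e}$ such diagrams. The proof of Lemma 4.9 did not use the degree of a light row, so each has value at most $k^{1-|\rho^*|/2-e}D^{e+1}\mu^{\nu-1}$. The sum is at most
$$(nD/k)\,\mu^\nu(D^2/k)^{|\beta|/2}\le n\,\omega(\beta).\qquad∎$$

### 4.4 Diagonal Dominance

**Lemma 4.11.** *For every pattern $\beta$,*
$$\sum_\alpha\omega(\alpha)\,\big|C(\alpha,\beta)-\mathbb 1[\alpha=\beta]\big|\le\tfrac12\,\omega(\beta).$$

*Proof.* Fix $\mathbf b$ with pattern $\beta$. The group $\mathrm{Aut}(\alpha)$ preserves the values of diagrams. It acts freely on them, because every leg of $\alpha$ has its own partner in $\mathbf b$. So $C(\alpha,\beta)$ is a sum over orbits. An orbit, and with it $\alpha$, is determined by:

- the samples at which heavy rows sit, and which of these rows are ghosts;
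- the active pairs, each given by a leg of $\mathbf b$ and either another leg or the position of a heavy row;
- for each light row, the set of at most $R$ legs of $\mathbf b$ paired with it.

All remaining legs lie in idle pairs.

Call a cluster *trivial* if it has one sample, one row and no ghost. Its row then equals $b_i$, and its value is exactly $1$. Each sample has exactly one possible trivial cluster. The orbit in which all clusters are trivial accounts for the term $\mathbb 1[\alpha=\beta]$. Every other orbit is determined by its nontrivial clusters.

The ratio $\omega(\alpha)/\omega(\beta)$ factors over clusters. Define the *cost* of a cluster as its absolute value times its factor in this ratio. Let $\Sigma$ be the total cost of all possible nontrivial clusters that contain a row. The sum in the lemma is at most $(\exp(\Sigma)-1)\,\omega(\beta)$. It suffices to show that $\Sigma\le1/4$.

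Consider a cluster with $\nu$ samples, $h$ heavy rows, $t$ light rows and $e$ active pairs. Suppose $e_0$ of the active pairs join two samples. The factor of the cluster is then $\theta^{h+t-\nu}(k/L)^{e_0}$. Put $g=(h+t-1)+(\nu-1)$. By Lemma 4.9 and (4), the cost is at most
$$\theta^{h+t-1}(\mu/\theta)^{\nu-1}L^{-e_0}k^{-(e-e_0)}D^{e+t}\le\Lambda^{-g}(D/L)^eD^t .$$

If $g=0$, a nontrivial cluster is a single sample with a ghost. There are at most $D$ of these. Each has factor $1$ and $e\ge1$, so it costs at most $D/k$. Together they cost at most $1/16$.

Now fix $g\ge1$. There are at most $(3D)^\nu D^{Rt}(2D^2)^e$ clusters with given $\nu,t,e$. The sum over $e$ contributes $\sum_e(2D^3/L)^e\le2$. Both $\nu$ and $t$ are at most $g+1\le2g$, and there are at most $9^g$ choices for the pair. So these clusters cost at most
$$2\cdot9^g\,(3D^{R+2})^{2g}\Lambda^{-g}=2\,(0.081)^g .$$
Summing over $g$ gives $\Sigma\le1/16+0.18<1/4$. ∎

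### 4.5 Putting Everything Together

*Proof of Proposition 4.4.* All sums are over admissible patterns. Let $S=\sum_\alpha\omega(\alpha)|B_\alpha|$. By Lemma 4.7,
$$|B_\alpha|\le|\mathbb E[\phi_\alpha p]|+\sum_\beta\big|C(\alpha,\beta)-\mathbb 1[\alpha=\beta]\big|\,|B_\beta|.$$
Multiply by $\omega(\alpha)$ and sum over $\alpha$. By Cauchy–Schwarz and Lemmas 4.6 and 4.11,
$$S\le d^{-|Q|/4}\|p\|_{L^2}+S/2.$$
Finally, Lemma 4.7 and Corollary 4.10 give $|\mathbb E[Fp]|\le nS$. ∎

*Proof of Theorem 4.1.* Fix $\mathbf j\in[d]^q$, and let $q_1(\mathbf j)$ be the number of pixels that occur in it exactly once. By the diagram formula, $\prod_a\psi(x_{j_a})$ is a sum of at most $(2q)^{2q}$ polynomials $H_\rho(x)$, with coefficients in $[0,1]$. Each $\rho$ lies in $(\ell\mathbb N)^d$ and has those $q_1(\mathbf j)$ pixels in its support. Hence
$$|\mathbb E[P_{\mathbf j}(\mathbf M_q)_{\mathbf j}]|\le2n(2q)^{2q}d^{-q_1(\mathbf j)/4}\|P_{\mathbf j}\|_{L^2}.$$
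Group the tuples into at most $q^q$ classes, according to which entries are equal. A class contains at most $d^{(q+q_1)/2}$ tuples, so $\sum_{\mathbf j}d^{-q_1(\mathbf j)/2}\le q^qd^{q/2}$. Cauchy–Schwarz over $\mathbf j$ completes the proof. ∎

*Proof of Corollary 4.2.* The attacker $P=\hat u^{\otimes q}$ has degree $D=k^{o(1)}$, so $\Delta=k^{\gamma/(2\ell)+o(1)}\le k$. Take the largest $R$ allowed by Theorem 4.1. Then $\Delta^R=n^{1-o(1)}$, so $nk^R=n^{1+2\ell/\gamma-o(1)}\ge m$. As $q$ is even,
$$\mathbb E\max_s\langle\hat u,u_s\rangle^q\le\mathbb E\langle P,\mathbf M_q\rangle\le2n(4q^3d^{3/4})^q.$$
Apply Markov's inequality, using $2^q\ge n^2$. ∎

## 5 A Matching Polynomial-Time Attack

**Theorem 5.1.** *In the standard regime, fix $\varepsilon>0$ and $0<\eta\le10^{-3}$, and let $m\ge n^{1+2\ell/\gamma+\varepsilon}$. There is a polynomial-time algorithm that, with high probability, outputs at least $\eta n/4$ vectors. All but $n^{o(1)}$ of them are within $O(\eta)\sqrt d$ of $\pm u_s$, for distinct indices $s$.*

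### 5.1 Estimating a Moment Tensor

Discard samples so that $m=\lceil n^{1+2\ell/\gamma+\varepsilon}\rceil$. Let $b=\lfloor d/\ln^2n\rfloor$. Let $r$ be the least integer with $N:=b^r\ge n^{1+\varepsilon\gamma/(4\ell)}$, and put $q=2r+1$. Then
$$r=o(\log n/\log\log n),\qquad k^{\ell q}=n^{2\ell/\gamma+\varepsilon/2+o(1)}.$$
Hypercontractivity with $p=\log n$ now gives the following fact.

**(H)** *Among $n^{O(1)}$ Gaussian polynomials of degree $O(r)$, the expected maximum squared norm is at most $n^{o(1)}$ times the maximum expected squared norm.*

Choose $2r$ disjoint blocks of $b$ pixels. This leaves $d_0=(1-o(1))d$ other pixels. For $z\in\mathbb R^d$, let $\xi(z)\in\mathbb R^N$ be $N^{-1/2}$ times the tensor product of the first $r$ blocks of $z$. Define $\xi'(z)$ in the same way from the other $r$ blocks. Let $\zeta(z)$ be $d_0^{-1/2}$ times the remaining pixels. Put
$$a_s=\xi(u_s),\quad a_s'=\xi'(u_s),\quad c_s=\zeta(u_s),\qquad
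\mathcal T=\frac{nk^{\ell q/2-1}}{m}\sum_{i=1}^m\xi(v_i)\otimes\xi'(v_i)\otimes\zeta(v_i).$$
Let $A$ and $A'$ be the matrices with columns $a_s$ and $a_s'$.

**Lemma 5.2.** *With high probability, $\|A^\top A-\mathsf{Id}\|$, $\|A'^\top A'-\mathsf{Id}\|$ and $\max_{s,s'}|\langle c_s,c_{s'}\rangle-\mathbb 1[s=s']|$ are all $o(1)$.*

*Proof.* By hypercontractivity, the normalized inner products of the $u_s$ on any block are within $b^{-1/2}\operatorname{polylog}n$ of their means. The same holds on the remaining pixels. This proves the last claim, and it shows that $\|a_s\|=1+o(1)$.

The off-diagonal part of $A^\top A$ is four times the average, over subsets $S\subseteq[n]$, of the zero-padded submatrix $A_S^\top A_{S^c}$. Since $\mathbb Ea_sa_s^\top=\mathsf{Id}/N$, inequality (2) and (H) give $\mathbb E\|A_S\|^2\le n^{o(1)}$. Now condition on $A_S$, and apply (2) and (H) to the outer products of the vectors $A_S^\top a_s$ for $s\notin S$. This gives
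$$\mathbb E\|A_S^\top A_{S^c}\|^2\le\frac{2n}N\,\mathbb E\|A_S\|^2+\frac{n^{o(1)}}N\,\mathbb E\|A_S\|_F^2=o(1).$$
The proof for $A'$ is the same. ∎

**Lemma 5.3.** *With high probability, $\mathcal T=\sum_sa_s\otimes a_s'\otimes c_s+\mathcal B+\mathcal E$, where*
$$\|\mathcal B\|_F\le n^{o(1)},\qquad\max_{\|g\|\le1}\|\mathcal E(\cdot,\cdot,g)\|\le n^{-\Omega(1)}.$$

*Proof.* Let $\mathcal E=\mathcal T-\mathbb E[\mathcal T\mid X]$, where $X$ is the dataset. This also defines $\mathcal B$.

*The bias.* Fix a set $Q$ of $q$ pixels, and let $U=\mathbb E[\prod_{j\in Q}v_{1j}\mid X]$. By (1), the projection of $U$ onto sums of functions of single images is
$$U_1=\frac kn\,k^{-\ell q/2}\sum_s\prod_{j\in Q}u_{sj}.$$
This part produces $\sum_sa_s\otimes a_s'\otimes c_s$. Let $J=|T_1\cap T_2|$. By (1) again, $\mathbb EU^2=k^{-\ell q}\,\mathbb EJ^{\ell q}$, while $\mathbb EU_1^2=k^{-\ell q}\,\mathbb EJ$. The $i$-th factorial moment of $J$ is at most $(k^2/n)^i$, so
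$$\mathbb E(U-U_1)^2\le k^{-\ell q}(\ell q)^{\ell q}k^4/n^2 .$$
After rescaling, $\mathbb E\|\mathcal B\|_F^2\le k^2(\ell q)^{\ell q}=n^{o(1)}$.

*The sampling error.* Fix one of the $d_0$ remaining pixels $j$, and let $Y_i=v_{ij}\,\xi(v_i)\xi'(v_i)^\top$. Unconditionally, $\mathbb EY_iY_i^\top=\mathsf{Id}/N$.

To bound the conditional second moment we use Hoeffding's representation [Hoe63]. The matrix $\mathbb E[Y_iY_i^\top\mid X]$ is an average, over families of $\lfloor n/k\rfloor$ disjoint $k$-sets, of the mean of $YY^\top$ over the family. Within one family the terms are independent. So (2), (H) and convexity give
$$\mathbb E\big\|\mathbb E[Y_iY_i^\top\mid X]\big\|\le n^{-1+o(1)}.$$
The same holds for $Y_i^\top Y_i$. Applying (3) conditionally on $X$, and then (H), we get
$$\mathbb E\Big\|\frac1m\sum_i\big(Y_i-\mathbb E[Y_i\mid X]\big)\Big\|^2\le\frac{n^{o(1)}}{nm}.$$
After rescaling, $\sum_j\mathbb E\|\mathcal E(\cdot,\cdot,e_j)\|^2\le n^{1+o(1)}k^{\ell q}/m=n^{-\varepsilon/2+o(1)}$. Markov's inequality gives both claims. ∎

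### 5.2 Rounding the Tensor

> **Algorithm 1:** ContractAndDeflate$(\mathcal T,\eta)$
>
> 1. Set $\tau=\sqrt{(\ln n)/\eta}$ and $\Pi=0$.
> 2. Repeat the following trial $\lceil\exp((1+2\eta)^2\tau^2/2)\rceil=n^{O(1/\eta)}$ times.
>    - Draw $g\sim\mathcal N(0,\mathsf{Id}_{d_0})$. Compute the top left and right singular vectors $\hat a,\hat a'$ of $(\mathsf{Id}-\Pi)\,\mathcal T(\cdot,\cdot,g)$.
>    - If the singular value is at least $\tau$, output $\sqrt{d_0}\,\mathcal T(\hat a,\hat a',\cdot)$, padded with zeros, and add $\hat a\hat a^\top$ to $\Pi$.

*Proof of Theorem 5.1.* Condition on Lemmas 5.2 and 5.3, and write $\lambda_s=\langle g,c_s\rangle$. Gaussian tail bounds show that the following hold with high probability.

1. Every $s$ has a trial with $|\lambda_s|\ge(1+\eta)\tau$.
2. In every trial, $\|g\|\le2\sqrt d$ and $\max_s|\lambda_s|\le(1+4\eta)\tau$.
3. In every trial, at most one $s$ has $|\lambda_s|\ge0.9\tau$.

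For item 3, two such indices would give $|\langle g,c_s\pm c_{s'}\rangle|\ge1.8\tau$. This has probability $\exp(-(0.81-o(1))\tau^2)$, which is small enough for a union bound over trials and pairs.

*Most outputs are correct.* The accepted vectors $\hat a$ are orthonormal. So at most $d^2\|\mathcal B\|_F^2=n^{o(1)}$ of them have $\|\mathcal B(\hat a,\cdot,\cdot)\|_F>1/d$. For any other accepted vector, put $\pi_s=\langle\hat a,a_s\rangle\langle\hat a',a_s'\rangle$. Then
$$\sum_s\lambda_s\pi_s\ge\tau-o(1),\qquad\sum_s|\pi_s|\le1+o(1).$$
Items 2 and 3 force $|\pi_s|\ge1-40\eta-o(1)$ for some $s$. Hence $\mathcal T(\hat a,\hat a',\cdot)=\sum_{s'}\pi_{s'}c_{s'}+o(1)$ is within $O(\eta)$ of $\pm c_s$. The $o(d)$ padded coordinates add an error of $o(\sqrt d)$. Two orthogonal vectors $\hat a$ cannot both be this close to $\pm a_s$, so the indices are distinct.

*There are many outputs.* Suppose there are fewer than $\eta n/4$. Then the final $\Pi$ satisfies $\sum_s\|\Pi a_s\|^2\le(1+o(1))\eta n/4$. Also $\sum_s\|\mathcal B(\cdot,a_s',\cdot)\|_F^2\le n^{o(1)}$. So at least $n/2$ indices have both $\|\Pi a_s\|^2\le\eta$ and $\|\mathcal B(\cdot,a_s',\cdot)\|_F\le1/d$. For each such $s$, the trial from item 1 has
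$$\|(\mathsf{Id}-\Pi)\,\mathcal T(\cdot,a_s',g)\|\ge\big((1+\eta)\sqrt{1-\eta}-o(1)\big)\tau>\tau\|a_s'\|,$$
and so it produces an output. These trials are distinct by item 3. This gives $n/2$ outputs, a contradiction. ∎

## 6 Recovery From a Near-Linear Number of Samples

The first part below shows that the barrier is computational when $\ell<\gamma<2\ell$. The second shows that the condition $\gamma<2\ell$ is sharp. It is essentially the correlation attack of [AGM14, CLSZ21].

**Theorem 6.1.** *In the standard regime, let $m=nd^2k^2=n^{1+o(1)}$. With high probability:*

1. *If $\gamma>\ell$, an unbounded attacker approximates every $u_s$ to any fixed relative accuracy. This holds even if the pixels are rounded to multiples of $1/d$.*
2. *If $\gamma>2\ell$, a polynomial-time attacker solves Problem 1 for any fixed $\eta>0$.*

A *sunflower* is a family of $d$ samples whose sets have the same pairwise intersection, of size at most one. Its *center* is $k^{-\ell/2}u_s$ if this intersection is $\{s\}$, and $0$ if it is empty.

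**Lemma 6.2.** *With high probability, every family of $d^2k^2$ samples contains a sunflower. Moreover, the average of the $v_i$ over any sunflower is within $O(\log n)$ of its center.*

*Proof.* With high probability no two images lie together in three samples, since $n^2(mk^2/n^2)^3=o(1)$. Suppose a family of $d^2k^2$ samples has no $d$ disjoint members. Then fewer than $dk$ images meet all its members, so some $s$ lies in at least $dk$ members. Each of these shares a second image with at most $k-1$ of the others. A greedy choice gives a sunflower.

Now fix the sets $T_i$ and a sunflower. If it has a common image $x_s$, condition on it. We may assume $\|x_s\|_\infty\le\sqrt k$. The $d^2$ entries $v_{ij}$ are then independent and have bounded subexponential norm. By (1), their means are given by the center.

By Bernstein's inequality, the average deviates by more than $K\log n$ in a fixed direction with probability $\exp(-\Omega(Kd\log n))$. For a large constant $K$, take a union bound over $m^d$ sunflowers and a $1/2$-net of $5^d$ directions. ∎

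*Proof of Theorem 6.1.* Put $\lambda=\sqrt{d/k^\ell}$. In both parts, $\lambda$ exceeds every power of $\log n$.

For part 1, fix a small $\eta>0$. Call a unit vector $w$ *popular* if $\langle w,v_i\rangle\ge(1-\eta)\lambda$ for at least $d^2k^2$ samples. Each image lies in $(1+o(1))d^2k^3$ samples. By (1) and Bernstein's inequality, all of these satisfy
$$\langle u_s/\|u_s\|,v_i\rangle=(1+o(1))\lambda.$$
So every $u_s/\|u_s\|$ is popular.

Conversely, if $w$ is popular, Lemma 6.2 gives a sunflower whose center has inner product at least $(1-2\eta)\lambda$ with $w$. Thus $\sqrt d\,w$ is within $O(\sqrt{\eta d})$ of some $u_s$. The $u_s$ are nearly orthogonal, so a maximal $1$-separated set of popular vectors has exactly one vector for each image. Rounding moves each $v_i$ by $o(1)$ and does not affect the argument.

For part 2, each $\langle v_i,v_{i'}\rangle/d$ is within $d^{-1/2}\operatorname{polylog}n=o(k^{-\ell})$ of its mean in (1). Thresholding therefore reveals which samples intersect. By a first moment bound, with high probability no other sample shares two images with $T_1$, and no two samples that meet $T_1$ share an image outside it.

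Take any $i\ne1$ such that $T_i$ meets $T_1$, say in $s$. The other samples that meet both sets are exactly those containing $s$, and any $d$ of them form a sunflower. By Lemma 6.2, $k^{\ell/2}$ times their average is within $o(\sqrt d)$ of $u_s$. ∎

## References

- [AGM14] S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT 2014.
- [AGMM15] S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT 2015.
- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.
- [BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS 2025.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [CDG+21] N. Carlini et al. Is private learning possible with instance encoding? IEEE S&P 2021.
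- [CLSZ21] S. Chen, X. Li, Z. Song, D. Zhuo. On InstaHide, phase retrieval, and sparse matrix factorization. ICLR 2021.
- [CSTZ22] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. ITCS 2022.
- [EGV24] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT 2024.
- [HLM26] S. Hwang, Y. Li, K. Maeng. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [HSLA20] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: instance-hiding schemes for private distributed learning. ICML 2020.
- [HST+20] B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
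- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.
- [SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC 2025.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- [Wei23] A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC 2023.
- [YJBL26] W. Yu, C. Ji, J. Bjerva, Q. Li. When topology betrays privacy: lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.
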